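# The Exponential Price of Ranking Injected Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

AIXI approximations that accept new models from a human operator weigh each model by a loss computed on its own abstract state space. We prove that no loss can do this efficiently from exploratory data. The result covers every selection rule under which injecting a model leaves the ranking of the older models unchanged. With horizon $H$, two actions and two two-state models, one of them exactly correct, every such rule needs more than $2^H$ episodes in the worst case. This holds under a coverage condition for which pairwise comparisons need only polynomially many. We also give matching upper bounds. For failure probability $\delta\le 1/H$, ranking costs $(1/\delta)^{\Theta(H)}$ episodes until this quantity reaches $2^{2^{\Theta(H)}}$. In particular, the best guarantee of the Bayesian form $K\log(N/\delta)$ for $N$ models has $K$ doubly exponential in $H$.

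## 1 Introduction

The AIXI agent (Hutter 2005) plans against a Bayesian mixture of environment models. Its posterior odds between two models are
$$
\frac{w_t(\rho)}{w_t(\rho')}=\frac{w_0(\rho)\,\rho(or_{1:t}\mid a_{1:t})}{w_0(\rho')\,\rho'(or_{1:t}\mid a_{1:t})}.
$$
Each model is judged alone, so adding a third model does not disturb these odds. The total prediction error is nevertheless only logarithmic in the number of models.

Practical models do not predict the whole percept. They predict an abstract state, and different models use different abstractions. Yang-Zhao, Ng, and Hutter (2024) introduced *dynamic knowledge injection*, in which an operator supplies such models over time. Their agent, DynamicHedgeAIXI, aims to keep both properties of the mixture. It runs Hedge on the log loss of each reward given the model's own abstract transition.

That particular loss cannot see errors in the transitions. Suppose the observations are independent bits of mean $3/4$, and both the state and the reward equal the latest bit. A model that puts the mean at $1/4$ has zero loss, as does the true model. Their weights never move, so the value-convergence bound stated in that paper needs a further assumption or a different loss.

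There are many other losses to try, including transition likelihoods, multi-step reward likelihoods, Bellman residuals and code lengths. Finding the right one is the central problem of Feature Reinforcement Learning (Hutter 2009). It is also at the heart of objective mismatch in model-based reinforcement learning (Lambert et al. 2020).

We show that, on exploratory data, every choice is exponentially inefficient. The obstacle is the requirement that models be ranked at all. For fixed accuracy and coverage, the sample complexities are as follows.

| Rule and guarantee | Episodes |
|---|---|
| Ranking two models, failure probability below $1/5$ | more than $2^H$ |
| Ranking two models, failure probability $\delta\le1/H$ | $(1/\delta)^{\Theta(H)}$, until this reaches $2^{2^{\Theta(H)}}$ |
| Ranking with a bound of the form $K\log(N/\delta)$ | $K=2^{2^{\Theta(H)}}$ |
| Pairwise tournament | $\mathrm{poly}(H)\log(N/\delta)$ |

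The first three rows are our contribution. The last is essentially due to Xie and Jiang (2021).

### Related Work

Particular objectives are known to fail. The squared temporal-difference error is biased (Baird 1995), the Bellman error cannot be learned from features alone (Sutton and Barto 2018, §11.6), and several popular model losses have counterexamples (Jiang 2024). These results leave open whether a better objective exists.

Pairwise tests have been used to select abstractions (Jiang, Kulesza, and Singh 2015) and value functions (Xie and Jiang 2021; Liu et al. 2025; van der Laan, Syrgkanis, and Kallus 2026). To our knowledge, such comparisons have not previously been shown to be necessary.

Foster et al. (2022) and Jia et al. (2024) prove lower bounds against all offline algorithms under weaker coverage. Their bounds apply equally to tournaments, so they do not give our separation. We borrow the device of hiding a small process behind randomly labelled observations. Theorem 3 also follows Jia et al. in stretching the horizon to decorrelate trajectories.

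Our condition on selection rules is the contraction axiom of choice theory (Sen 1971). It is an ordinal form of the "reverse Bayesianism" of Karni and Vierø (2013). Whitmeyer (2026) uses a related axiom to characterise likelihood among models of a common outcome. The cyclic argument below descends from Condorcet's paradox and its probabilistic versions (Usiskin 1964).

## 2 Background and Notation

### General Reinforcement Learning

Interaction proceeds in independent episodes of $H\ge2$ steps. The action, observation and reward sets are finite, and rewards lie in $[0,1]$. At step $t$ the history is $h_t=o_1a_1r_1\dots o_t$. An environment specifies the law of $o_1$ and the law of $(r_t,o_{t+1})$ given $(h_t,a_t)$.

We write $Q^*_t$ and $V^*_t$ for the optimal values, with $V^*_{H+1}=0$. The *gap* of a policy is the optimal expected return minus its expected return. Logarithms are natural, and $\varepsilon,\delta\in(0,1)$.

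### Abstract Environment Models

A model $m=(\phi,\rho)$ consists of a map $\phi$ from histories to finitely many states and kernels $\rho_t(r,s'\mid s,a)$. It may also carry a label, such as its place in the order of arrival.

Planning in $\rho$ and composing with $\phi$ gives values $Q^m_t(h,a)$ and $V^m_t(h)$, and a greedy policy $\pi^m$. We write $\mathrm{gap}(m)$ for the gap of $\pi^m$. The temporal-difference error of $m$ is
$$
e^m_t=r_t+V^m_{t+1}(h_{t+1})-Q^m_t(h_t,a_t)\in[-H,H].
$$
A model is *exact* if, given any reachable $h_t$ and any $a_t$, the pair $(r_t,\phi(h_{t+1}))$ has law $\rho_t(\cdot\mid\phi(h_t),a_t)$. An exact model has $Q^m=Q^*$.

### Exploration and Coverage

An *instance* consists of an environment, an exploration policy $b$, and a finite set $M$ of models containing an exact model $m^*$. The data $D$ are $n$ episodes played by $b$, which may be history-dependent.

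**Definition 1 (Coverage).** An instance is *$C$-covered* if, for every $m\in M$, the joint state $z_t=(\phi^{m^*}(h_t),\phi^m(h_t))$ satisfies
$$
\Pr(z_t=z\mid h_{t-1},a_{t-1})\le C\,{\Pr}^{b}(z_t=z,\ a_t=a)
$$
for all $t,z,a,a_{t-1}$ and all reachable $h_{t-1}$. For $t=1$ there is no conditioning.

This is the pushforward condition of Xie and Jiang (2021), applied to pairs of abstract states.

## 3 Dynamic Knowledge Injection

### Ranking Rules

A *selection rule* returns a member $\mathsf{Sel}(M)$ of any finite nonempty set $M$ of models. It may use the raw data, complete descriptions of the models, the policy $b$, the problem parameters and a random seed. Its computation is unrestricted.

**Definition 2 (Ranking rule).** A selection rule is a *ranking rule* if, for all data, seeds, sets $M$ and models $m$,
$$
\mathsf{Sel}(M\cup\{m\})\in\{\mathsf{Sel}(M),\,m\}.
$$

An injection thus either changes nothing or promotes the newcomer. The condition applies whether or not an exact model has arrived. Deleting unchosen models one at a time gives
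$$
\mathsf{Sel}(M)\in M'\subseteq M\quad\Longrightarrow\quad \mathsf{Sel}(M')=\mathsf{Sel}(M).\tag{1}
$$

Maximising any score $\sigma(m,D,\text{seed})$, with ties broken in a fixed order, is a ranking rule. Examples are posterior probability, description length, empirical risk, and importance-sampling estimates of return. The score may train critics or decoders, provided it does not consult the other candidates. For models injected together, the weights of DynamicHedgeAIXI give such a score for any choice of per-model loss.

Let $n_{\rm rank}(H,C,N,\varepsilon,\delta)$ be the least $n$ for which some ranking rule, on every $C$-covered instance with at most $N$ models, returns a model of gap at most $\varepsilon$ with probability at least $1-\delta$.

### Incorporating New Models by Comparison

Without Definition 2 the problem is easy. For completeness we give a version of the tournament of Xie and Jiang (2021) suited to our setting.

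Put $\zeta=\varepsilon/(2H^2)$. For models $m,m'$ and a step $t$, let $\Delta=(Q^m_t-Q^{m'}_t)(h_t,a_t)$. Average
$$
-\operatorname{sgn}(\Delta)\,\mathbf 1\{|\Delta|>(H-t)\zeta\}\,e^m_t\tag{2}
$$
over the first $n$ exploratory episodes after both models have arrived. Call $m$ *refuted* once one of its completed averages exceeds $\zeta/(2C)$. Select the oldest unrefuted model.

**Proposition 1.** *Suppose at most $N$ models are injected, possibly depending on earlier data, and they form a $C$-covered instance. Let $n\ge32C^2H^6\varepsilon^{-2}\log(2N^2H/\delta)$. With probability at least $1-\delta$, every selection made $n$ or more exploratory episodes after $m^*$ arrives has gap at most $\varepsilon$.*

Under this rule a newcomer can refute the incumbent and thereby promote a third model. Ranking rules cannot do this.

## 4 The Price of Ranking

### Lower Bounds

**Theorem 1.** *Fix any ranking rule.*

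*(a) If $n\le2^H$, there is a $15$-covered instance with two actions and two models, each with two states per step, on which the rule returns a model of gap greater than $1/32$ with probability at least $1/5$.*

*(b) Let $S$ be a power of two with $64\le S\le 2^{2^{\lfloor H/2\rfloor-1}}$. If $n\le S^{H/6}$, there is a $15$-covered instance with two actions and two models, each with at most $S$ states per step, on which the rule returns a model of gap greater than $10^{-5}$ with probability at least $4/(5S^2)$.*

In both parts the environment is Markov in its raw observation. The two models have the same kernels and differ only in their abstractions. In part (a), observations of $O(H)$ bits suffice.

### Matching Upper Bounds

**Theorem 2.** *The following bounds hold.*

*(a) $n_{\rm rank}\le H^4\varepsilon^{-2}\,C^H(12NH/\delta)^{3H}$.*

*(b) Let $\Gamma=32H^4C^2/\varepsilon^2$. Then $n_{\rm rank}\le\lceil\Gamma^{2^H}\log(N/\delta)\rceil$. This is achieved by minimising the sum over episodes of*
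$$
\ell(m)=\sum_{t=1}^H\Gamma^{2^{t-1}-1}(e^m_t)^2 .
$$

**Corollary 1.** *Fix $C=15$ and $\varepsilon=10^{-5}$. There are constants $c,c'>0$ such that, for $N=2$, $H\ge8$ and $\delta\le1/H$,*
$$
\min\{\delta^{-cH},\,2^{2^{cH}}\}\ \le\ n_{\rm rank}\ \le\ \min\{\delta^{-c'H},\,2^{2^{c'H}}\log(1/\delta)\}.
$$
*The least $K$ such that $n_{\rm rank}\le K\log(N/\delta)$ for all $N\ge2$ and $\delta\le1/2$ is $2^{2^{\Theta(H)}}$.*

A loss with a logarithmic guarantee therefore exists. Its doubly exponential constant cannot be avoided by any ranking rule.

### Proof Sketch

We describe Theorem 1(a). Complete proofs of all results are in the Appendix.

The true state is a bit. The action *go* flips it with probability $p_t=2^{-t-2}$, and the action *reset* redraws it. The second model, which we call the impostor, reads the bit one step late.

The exploration policy never plays *go* twice in a row. Each model therefore sees isolated transitions, and these have exactly the law it predicts. Only the final reward could expose the impostor on its own, and by then the two bits almost always agree.

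Equal marginal laws are not enough, because both scores are computed from the same data. A random variable can exceed an identically distributed one with probability close to one. We therefore construct four abstractions on one data set, arranged in a cycle, such that each consecutive pair is distributed as (truth, impostor). Whichever of the four is ranked highest beats its predecessor, and in that comparison it plays the impostor.

For part (b), the states lie on a path and the impostor is off by at most one position. Its prediction bias is then a second difference, of order $S^{-2}$. This bias can be cancelled by much smaller errors at the next step.

### Consequences for Practical Agents

DynamicHedgeAIXI acts greedily on a weighted average of action values. In the instance of Theorem 1(a), the two models' first-step preferences are equal and opposite whenever they disagree. The heavier model decides, and a fixed tie-breaking action is wrong half the time. So for any per-model loss and any $n\le2^H$ exploratory episodes, there is an instance on which the resulting policy has gap above $1/64$ with probability at least $1/5$.

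Refitting the kernels does not help either. Every policy that acts on the impostor's state has gap above $1/32$. The theorem thus also applies to cost functions for selecting abstractions alone.

A superpolynomial separation remains when exploration is uniformly random.

**Theorem 3.** *Let $b$ choose actions uniformly and independently, let $k=\lfloor\sqrt H\rfloor\ge2$, and let $n\le2^k/(6k)$. For every ranking rule there is an instance with two actions and two two-state models on which the rule returns a model of gap greater than $1/32$ with probability at least $1/5$.*

*In these instances, every policy visits each joint state and action with probability at most $O(\sqrt H)$ times that under $b$. A fixed pairwise test identifies the exact model with probability $1-\delta$ from $O(\log(2/\delta))$ episodes.*

## 5 Discussion and Conclusion

A Bayesian mixture judges models separately and learns quickly. Once models choose their own state spaces, no selection rule can do both for control from exploratory data. An efficient rule must allow an injected model to serve as evidence about the other models, as the tournament does.

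Our lower bounds concern data collected without reference to the models being compared. This is the situation when new knowledge is assessed on a logged history. An agent that can deploy each candidate can instead compare returns, at a cost linear in $N$.

Two quantitative questions remain. At constant $\delta$, our bounds are $2^H$ and $2^{O(H\log H)}$. Also, Theorem 3 uses a weaker notion of coverage than Definition 1. We do not know the price of ranking when exploration is uniform and Definition 1 holds with constant $C$.

## Appendix: Theoretical Results

### A.1 Proof of Theorem 1

We first define a structure called a ladder and show that it defeats every ranking rule. We then build two ladders.

#### Part 1: Cyclic pairs and ladders

A random pair $(X,X')$ is *$L$-cyclic* if there are random variables $(X_j)_{j\in\mathbb Z_L}$ such that every $(X_j,X_{j+1})$ has the law of $(X,X')$. This property is preserved by independent products, by mixtures, and by applying the same function to both coordinates. An exchangeable pair is $L$-cyclic for every even $L$, by alternating $X$ and $X'$.

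**Lemma 1.** *Let $X$ and $X'$ have the same law on a finite set $\mathcal X$, with $\Pr(X'=X\mid X)\ge1/2$. Then $(X,X')$ is $L$-cyclic for every power of two $L\ge|\mathcal X|$.*

*Proof.* View the joint law as edge weights on a directed graph with vertex set $\mathcal X$. The marginals agree, so the off-diagonal weights form a circulation. They are therefore a nonnegative combination of simple directed cycles.

Lengthen each cycle to the least power of two that is at least its length, by inserting at most one loop at each of its vertices. The cycles through $x$ have total weight $\Pr(X=x\ne X')\le\Pr(X=X'=x)$, so there is enough diagonal mass for these loops. Treat the remaining diagonal mass as closed walks of length one.

The joint law is now a mixture of uniformly chosen edges of closed walks whose lengths divide $L$. Traversing such a walk from a uniform starting position gives the required variables. ∎

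Let $L$ be even. An *$L$-ladder* consists of:

- finite sets $Y_1,\dots,Y_H$, with functions $g_t:Y_t\to[0,1]$ of average $1/2$;
- symmetric laws $\lambda_t$ on $Y_t^2$ with uniform marginals;
- for $t<H$, kernels $\rho_t(u'\mid u)$ and $K_t(u',v'\mid u,v)$, and numbers $\kappa_t\in[0,1)$.

These must satisfy four conditions.

- **(L1)** Under $K_t(\cdot\mid u,v)$, the law of $u'$ is $\rho_t(\cdot\mid u)$.
- **(L2)** $K_t(\cdot\mid u,v)\le5\lambda_{t+1}$.
- **(L3)** If $(u,v)\sim\lambda_t$ and $(u',v')\sim K_t(\cdot\mid u,v)$, then $((u,u'),(v,v'))$ is $L$-cyclic.
- **(L4)** $\sum_{u'}\rho_t(u'\mid u)\,(g_{t+1}(u')-\tfrac12)=(1-\kappa_t)(g_t(u)-\tfrac12)$.

Put $\beta_t=\prod_{s=t}^{H-1}(1-\kappa_s)$ and
$$
\varepsilon_0=\beta_1\,\mathbb E_{\lambda_1}\Big[\,|g_1(u)-\tfrac12|\ \mathbf 1\{(g_1(u)-\tfrac12)(g_1(v)-\tfrac12)<0\}\Big].
$$

#### Part 2: From ladders to instances

**Lemma 2.** *Suppose an $L$-ladder satisfies $n\lambda_H(u\ne v)\le1/4$. For every ranking rule there is a $15$-covered instance, with two actions and two models on the state sets $Y_t$, on which the rule returns a model of gap at least $\varepsilon_0$ with probability at least $4/(5L)$.*

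*Proof.* **The environment.** Observations lie in $[B]=\{1,\dots,B\}$. Take tables $\phi_t,\psi_t:[B]\to Y_t$, and call them *valid* if the range of $(\phi_t,\psi_t)$ is the support of $\lambda_t$ for every $t$.

The environment has a hidden pair $z_t=(u_t,v_t)$, with $z_1\sim\lambda_1$. It emits $o_t$ uniformly from $\{o:(\phi_t(o),\psi_t(o))=z_t\}$. The actions are as follows.

- *Reset* pays $0$ and draws $z_{t+1}\sim\lambda_{t+1}$.
- *Go* draws $z_{t+1}\sim K_t(\cdot\mid z_t)$. It pays $0$ at $t=1$, pays $1$ for $1<t<H$, and pays $g_H(u_H)$ at $t=H$.

There is no transition after step $H$.

**The models.** The models $m_\phi$ and $m_\psi$ have states $\phi_t(o_t)$ and $\psi_t(o_t)$. Both use the kernel $\rho_t$ for *go*, the uniform law for *reset*, and the above rewards evaluated at their own state. By (L1), $m_\phi$ is exact.

By (L4) and backward induction, the models' common value at state $y$ and step $t\ge2$ is
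$$
H-t+\tfrac12+\beta_t\big(g_t(y)-\tfrac12\big),
$$
attained by *go*. At step 1, the value of *go* exceeds that of *reset* by $\beta_1(g_1(y)-\frac12)$. The first action of $m_\psi$ alone therefore gives $\mathrm{gap}(m_\psi)\ge\varepsilon_0$.

**Exploration.** In each episode, $b$ picks one of three action sequences uniformly: *go* exactly at odd steps, *go* exactly at even steps, or never *go*. For each $t$ and $a$, one of these plays $a$ at step $t$ with $z_t$ freshly drawn from $\lambda_t$. Hence $\Pr^b(z_t=z,a_t=a)\ge\lambda_t(z)/3$. Together with (L2), this gives $15$-coverage.

**Random tables.** In experiment $P$, draw all entries $(\phi_t(o),\psi_t(o))$ independently from $\lambda_t$. Independently draw the actions, hidden pairs and rewards of episodes $i=1,\dots,n$. Then draw the observations, aborting if a required set is empty.

In experiment $\tilde P$, draw the hidden episodes first. For each $t$, choose distinct observations $o^1_t,\dots,o^n_t$ uniformly and give $o^i_t$ the entry $z^i_t$. Fill the other entries independently from $\lambda_t$.

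Let $B_t(z)$ count the entries at step $t$ that equal $z$. On the support of $\tilde P$,
$$
\frac{\tilde P}{P}=\prod_{t=1}^H\left(\frac{B^n}{B(B-1)\cdots(B-n+1)}\prod_{i=1}^n\frac{B_t(z^i_t)}{B\lambda_t(z^i_t)}\right).
$$
Under $\tilde P$, given the hidden episodes, $B_t(z)$ has mean at most $n+B\lambda_t(z)$. Let $\lambda_{\min}$ be the least positive value of any $\lambda_t$. For $B\ge2n$, Jensen's inequality gives
$$
\mathrm{KL}(\tilde P\,\|\,P)\le \frac{2Hn^2}{B\lambda_{\min}}.
$$
Under $P$ the tables are invalid with probability at most $H\lambda_{\min}^{-1}e^{-B\lambda_{\min}}$. By Pinsker's inequality we may choose $B$, polynomial in $H,n,L$ and $1/\lambda_{\min}$, so that
$$
\mathrm{TV}(P,\tilde P)+P(\text{invalid})\le\frac1{10L}.\tag{3}
$$

**The cycle.** Let $G$ be the event that $u_H=v_H$ in every episode whose last action is *go*. In such episodes $z_H\sim\lambda_H$, so
$$
\tilde P(G)\ge1-\tfrac n3\lambda_H(u\ne v)\ge\tfrac{11}{12}.
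$$

Under $\tilde P$, condition on $G$, all actions and all observations. Since *go* is never played twice in a row, the table entries split into independent groups of three kinds.

1. For each *go* at a step $t<H$ of episode $i$, the two entries at $o^i_t$ and $o^i_{t+1}$. Their $\phi$-values and $\psi$-values form an $L$-cyclic pair by (L3).
2. For each *go* at step $H$, the entry at $o^i_H$. Its two values are equal and determine the final reward.
3. Each remaining entry. It has law $\lambda_t$ and is exchangeable.

All other rewards are determined by the actions. Taking products and then mixtures, $((\phi,D),(\psi,D))$ is $L$-cyclic under $\tilde P(\cdot\mid G)$. Consecutive members of the cycle share their data. So there are one data set $D$ and tables $(\phi^j)_{j\in\mathbb Z_L}$ such that every $(\phi^{j-1},\phi^j,D)$ has the law of $(\phi,\psi,D)$ given $G$.

Let $m_j$ be the model with tables $\phi^j$ and label $j\bmod2$. Apply the rule to $\{m_0,\dots,m_{L-1}\}$ with data $D$ and an independent seed. If it selects $m_j$, then by (1) it selects $m_j$ from $\{m_{j-1},m_j\}$. Thus
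$$
\sum_{j\in\mathbb Z_L}\Pr\big(\mathsf{Sel}(\{m_{j-1},m_j\})=m_j\big)\ge1.
$$
Some term is at least $1/L$. With the corresponding labels, the rule selects $m_\psi$ from $\{m_\phi,m_\psi\}$ with $\tilde P$-probability at least $11/(12L)$.

By (3), with $P$-probability at least $4/(5L)$ the tables are valid and the rule selects $m_\psi$. Averaging gives fixed valid tables with this failure probability. ∎

#### Part 3: The two-state ladder

Let $Y_t=\{0,1\}$, $g_t(y)=y$ and $p_t=2^{-t-2}$. Under $\lambda_t$, the bit $u$ is uniform and $v\ne u$ with probability $p_t$. Under $K_t$, obtain $u'$ by flipping $u$ with probability $p_t$, and set $v'=u$.

This defines $\rho_t$ and gives (L1). Condition (L4) holds with $\kappa_t=2p_t$.

For (L2), an off-diagonal pair has $K_t$-probability at most $p_t$ and $\lambda_{t+1}$-probability $p_t/4$. A diagonal pair has $\lambda_{t+1}$-probability above $1/5$.

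For (L3), the bits $\alpha=u\oplus v$ and $\alpha'=u\oplus u'$ are independent Bernoulli$(p_t)$ variables, independent of $u$. Put
$$
(y_0,y_1,y_2,y_3)=(u,\ u\oplus\alpha,\ u\oplus\alpha\oplus\alpha',\ u\oplus\alpha').
$$
For every $j\in\mathbb Z_4$, the triple $(y_{j+1},y_j,y_{j-1})$ has the law of $(v,u,u')$. Since $v'=u$, the variables $X_j=(y_j,y_{j-1})$ establish (L3) with $L=4$.

We have $\beta_1\ge1-\sum_t\kappa_t>1/2$, so $\varepsilon_0=\beta_1p_1/2>1/32$. The same bound holds for any policy whose first action depends only on $v_1$, because that action is wrong with probability at least $p_1$. Finally, $n\le2^H$ gives $np_H\le1/4$. Lemma 2 proves part (a).

#### Part 4: The path ladder

**Parameters.** Set
$$
S_t=\min\{S,\ 32\cdot2^{2^{t-1}}\},\qquad p_1=\tfrac1{64},\qquad \gamma_t=\frac{16p_t}{S_t^2},\qquad p_{t+1}=\gamma_tS_{t+1},\qquad \kappa_t=16p_{t+1}.
$$
Since $S_{t+1}\le S_t^2/32$, we have $p_{t+1}\le p_t/2$. Hence $\sum_t\kappa_t\le1/4$ and $\beta_1\ge3/4$.

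For $t\ge\lfloor H/2\rfloor$ we have $S_t=S$, and so $p_{t+1}/p_t=16/S\le S^{-1/3}$. Therefore
$$
p_H\le S^{-H/6}/64.\tag{4}
$$

**States.** Let $Y_t=[S_t]$. Under $\lambda_t$, draw $u$ uniformly and set $v=u+1$ or $v=u-1$ with probability $p_t$ each. Otherwise, or if the move would leave $Y_t$, set $v=u$. This law is symmetric, and $q_v:=\Pr(u=v\mid v)\ge31/32$.

Define $g(x)=0$ on $[0,\frac14]$, $g(x)=8(x-\frac14)^2$ on $[\frac14,\frac12]$, and $g(x)=1-g(1-x)$ on $[\frac12,1]$. Its derivative is $16$-Lipschitz. Let $g_t(y)=g((y-\frac12)/S_t)$. This function has average $1/2$, vanishes on the bottom quarter of $Y_t$, and equals $1$ on the top quarter.

Write $\bar g_t(v)=\mathbb E[g_t(u)\mid v]$. The difference $\bar g_t-g_t$ is $p_t$ times a second difference of $g_t$ in the interior, and is zero at the endpoints. Thus $|\bar g_t-g_t|\le\gamma_t$.

**The true transition.** For $x\in[0,1]$, define a law on $Y_{t+1}$ by
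$$
f_x=\kappa_t\,\mathrm{Unif}(Y_{t+1})+(1-\kappa_t)\big[(1-x)\,\mathrm{Unif}(\text{bottom quarter})+x\,\mathrm{Unif}(\text{top quarter})\big].
$$
Then $16\gamma_t\le f_x(y)\le4/S_{t+1}$ for all $y$. Set $\rho_t(\cdot\mid u)=f_{g_t(u)}$, which gives (L4).

**The impostor's transition.** Let $F_x$ be the distribution function of $f_x$, and put
$$
J_v(y)=F_{\bar g_t(v)}(y)-F_{g_t(v)}(y).
$$
Then $|J_v|\le\gamma_t$ and $J_v(0)=J_v(S_{t+1})=0$.

To define $K_t$, draw $u'\sim f_{g_t(u)}$, which gives (L1). If $u\ne v$, set $v'=u'$. If $u=v$, set $v'=u'+1$ and $v'=u'-1$ with respective probabilities
$$
\frac{J_v(u')^+}{q_v\,f_{g_t(v)}(u')}\qquad\text{and}\qquad\frac{J_v(u'-1)^-}{q_v\,f_{g_t(v)}(u')},
$$
and otherwise set $v'=u'$. Here $x^\pm=\max(\pm x,0)$. Both probabilities are at most $1/8$.

**Verification.** An adjacent off-diagonal pair has $K_t$-probability at most $2\gamma_t$ and $\lambda_{t+1}$-probability $\gamma_t$. A diagonal pair has $K_t$-probability at most $4/S_{t+1}$ and $\lambda_{t+1}$-probability at least $31/(32S_{t+1})$. No other pair occurs, so (L2) holds.

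Now let $(u,v)\sim\lambda_t$ and condition on $v$. Since $f_x$ is affine in $x$, the law of $u'$ is $f_{\bar g_t(v)}$. Passing from $u'$ to $v'$ moves net mass $J_v(y)$ from $y$ to $y+1$. Hence
$$
\Pr(v'\le y\mid v)=F_{\bar g_t(v)}(y)-J_v(y)=F_{g_t(v)}(y).
$$
So $(v,v')$ has the same law as $(u,u')$. By (L1), $v$ and $u'$ are independent given $u$. Given $(u,u')$, the two pairs therefore coincide with probability at least $\frac{31}{32}\cdot\frac34>\frac12$. Lemma 1 gives (L3) with $L=S^2$.

Finally, $S_1=64$. The pairs $(32,33)$ and $(33,32)$ have total $\lambda_1$-mass $2^{-11}$, and on them $|g_1(u)-\frac12|=63/2048$. Thus $\varepsilon_0\ge\frac34\cdot63\cdot2^{-22}>10^{-5}$. By (4), $n\lambda_H(u\ne v)\le2np_H\le1/4$. Lemma 2 proves part (b). ∎

### A.2 Proof of Theorem 2

#### Part 1: Consequences of coverage

Fix $m\in M$ and write
$$
\Delta_t=Q^m_t-Q^*_t,\qquad U_t=V^m_t(h_t)-V^*_t(h_t),\qquad d_t^2=\mathbb E^b\,\Delta_t(h_t,a_t)^2,
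$$
with $U_{H+1}=d_{H+1}=0$. Note that $\Delta_t$ depends on $h_t$ only through $z_t$, and that $|U_t|\le\max_a|\Delta_t(h_t,a)|$.

For any $f\ge0$, Definition 1 applied at a maximising action gives
$$
\mathbb E\big[\max_af(z_t,a)\,\big|\,h_{t-1},a_{t-1}\big]\le C\,\mathbb E^bf(z_t,a_t).\tag{5}
$$
In particular, $\mathbb E^bU_t^2\le Cd_t^2$. Telescoping the return and using that $\pi^m$ is greedy, we also have
$$
\mathrm{gap}(m)=\sum_t\mathbb E^{\pi^m}\big[V^*_t(h_t)-Q^*_t(h_t,a_t)\big]\le2\sum_t\mathbb E^{\pi^m}\max_a|\Delta_t(h_t,a)|\le2\sqrt C\sum_td_t.\tag{6}
$$

#### Part 2: The bound (a)

We use correlated sampling (Kleinberg and Tardos 2002; Holenstein 2007). From one shared seed it draws a sample $y(P)\sim P$ for every law $P$ on a finite set, so that $\Pr(y(P)\ne y(P'))\le2\,\mathrm{TV}(P,P')$. We combine it with randomly shifted rounding, as in replicable learning (Impagliazzo et al. 2022).

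**The rule.** Set
$$
\eta=\frac\delta{3NH},\qquad \varepsilon_1=\frac{\varepsilon}{2H\sqrt C},\qquad \varepsilon_{t+1}=\frac{\eta^{3/2}}{8\sqrt C}\,\varepsilon_t,\qquad n_t=\Big\lceil\frac{12H^2}{\eta\varepsilon_t^2}\Big\rceil\le\frac{16H^2}{\eta\varepsilon_t^2}.
$$
For step $t$, use the first $n_t$ episodes. In each of them, define
$$
x^m=\frac14+\frac{Q^m_t(h_t,a_t)}{2H},\qquad \tilde x^m=\frac14+\frac{r_t+V^m_{t+1}(h_{t+1})}{2H}.
$$
Both lie in $[\frac14,\frac34]$. Draw $y^m\in\{0,1\}^{n_t}$ by correlated sampling from the product of the laws Bernoulli$(\tilde x^m)$. Let $\Lambda^m(y)$ be the log-likelihood of $y$ under the product of the laws Bernoulli$(x^m)$.

With an independent shared $\omega_t$ uniform on $[0,1)$, put
$$
\sigma_t(m)=\lfloor\eta\Lambda^m(y^m)+\omega_t\rfloor .
$$
Select a model that maximises $(\sigma_H,\dots,\sigma_1)$ lexicographically, breaking ties in a fixed order. This is a ranking rule.

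**Analysis.** Suppose $\mathrm{gap}(m)>\varepsilon$. By (6), there is a last step $\tau$ with $d_\tau>\varepsilon_\tau$. Fix $t\ge\tau$, so that $d_{t+1}\le\varepsilon_{t+1}$.

First, Bernoulli laws with means $x,x'\in[\frac14,\frac34]$ have divergence at most $8(x-x')^2$. Pinsker's and Jensen's inequalities give
$$
\Pr(y^m\ne y^{m^*})\le\frac{2\sqrt{n_tC}\,\varepsilon_{t+1}}{H}\le\eta.
$$

Second, put $Z=\Lambda^m(y^{m^*})-\Lambda^{m^*}(y^{m^*})$. By the Bellman equation, the coordinates of $y^{m^*}$ are independent Bernoulli$(x^{m^*})$ variables given the episodes' pairs $(h_t,a_t)$. Hence $\mathbb Ee^Z=1$. Averaging over $\omega_t$,
$$
\Pr\big(y^m=y^{m^*},\ \sigma_t(m)>\sigma_t(m^*)\big)\le\eta\,\mathbb EZ^+\le\eta .
$$

Third, take $t=\tau$. The Hellinger affinity of two Bernoulli laws is at most $1-(x-x')^2/2$. Independence of the episodes gives
$$
\mathbb Ee^{Z/2}\le \exp\!\big(-n_\tau d_\tau^2/(8H^2)\big)\le e^{-3/(2\eta)}.
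$$
Thus $\Pr(Z>-1/\eta)\le e^{-1/\eta}\le\eta$. If $Z\le-1/\eta$ and $y^m=y^{m^*}$, then $\sigma_\tau(m)<\sigma_\tau(m^*)$.

Therefore $m^*$ strictly outranks $m$, except with probability at most $(2H+1)\eta\le\delta/N$. Take a union bound over $m$. The number of episodes used is
$$
n_H\le H^4\varepsilon^{-2}(64C/\eta^3)^H=H^4\varepsilon^{-2}C^H(12NH/\delta)^{3H}.
$$

#### Part 3: The bound (b)

Let $w_t=\Gamma^{2^{t-1}-1}$, so that $w_t\ge1$ and $w_{t+1}=\Gamma w_t^2$. Write $e^m_t=X+U_{t+1}$, where
$$
X=r_t+V^*_{t+1}-Q^m_t=e^{m^*}_t-\Delta_t\in[-H,H].
$$
We have $(e^m_t)^2\ge X^2-2H|U_{t+1}|$ and $\mathbb E[e^{m^*}_t\mid h_t,a_t]=0$. Hence
$$
\mathbb E(e^m_t)^2-\mathbb E(e^{m^*}_t)^2\ge d_t^2-2H\sqrt C\,d_{t+1}.
$$
Also, $2H\sqrt C\,w_td_{t+1}\le\frac12w_{t+1}d_{t+1}^2+2H^2C/\Gamma$. Summing with weights $w_t$ gives
$$
\mathbb E\ell(m)-\mathbb E\ell(m^*)\ge\frac12\sum_td_t^2-\frac{\varepsilon^2}{16CH}.
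$$

If $\mathrm{gap}(m)>\varepsilon$, then (6) and the Cauchy–Schwarz inequality give $\sum_td_t^2>\varepsilon^2/(4CH)$. The expected difference is then at least $\theta=\varepsilon^2/(16CH)$.

Losses lie in $[0,R]$ with $R=H^3w_H$. By Hoeffding's inequality, $m$ does at least as well as $m^*$ on the data with probability at most $\exp(-n\theta^2/(2R^2))$. Since $2R^2/\theta^2\le(\Gamma w_H)^2=\Gamma^{2^H}$, a union bound finishes the proof. ∎

### A.3 Proof of Corollary 1

The upper bounds follow from Theorem 2, using $H\le1/\delta$ in part (a).

For the lower bound, if $\delta>2^{-13}$ then Theorem 1(a) gives $n_{\rm rank}>2^H\ge\delta^{-H/13}$. Otherwise, put $S_{\max}=2^{2^{\lfloor H/2\rfloor-1}}$ and let $S$ be the largest power of two not exceeding $\min\{(2\delta)^{-1/2},S_{\max}\}$. Then $S\ge64$ and $4/(5S^2)>\delta$. Theorem 1(b) gives
$$
n_{\rm rank}>S^{H/6}\ge\min\{\delta^{-1/4},S_{\max}\}^{H/6}.
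$$
Taking $N=2$ and $\delta=1/(2S_{\max}^2)$ gives $K\ge S_{\max}^{H/6}/\log(4S_{\max}^2)=2^{2^{\Omega(H)}}$. ∎

### A.4 Proof of Theorem 3

Place the first $k-1$ kernels of the two-state ladder at steps $1,1+k,\dots,1+(k-2)k$, and call these steps *active*. At every other step $t<H$, let $K_t$ and $\rho_t$ be identities, with $\lambda_{t+1}=\lambda_t$ and $\kappa_t=0$. Build the environment and models as in Lemma 2. Exactness, the bound $\varepsilon_0>1/32$ and the comparison (3) are unchanged. Now $\lambda_H(u\ne v)=2^{-k-2}$.

Call a step *special* if it is active or equals $H$. Redefine $G$ to require two things in every episode: no run of consecutive *go* actions contains two special steps, and $u_H=v_H$ if the last action is *go*.

Special steps are at least $k$ apart, so the first requirement fails in an episode with probability at most $(k-1)2^{-k-1}$. When it holds and the last action is *go*, the pair $z_H$ is a copy of a fresh draw from $\lambda_H$. Hence
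$$
\tilde P(G^c)\le nk2^{-k-1}\le1/12.
$$

Condition on $G$, the actions and the observations, and cut each episode after every *reset*. Each piece is one of the three kinds of group in Lemma 2, possibly with repeated values. Repetition preserves the $4$-cyclic property. The rest of that proof gives failure probability at least $1/5$.

Under any policy, the law of $z_t$ just after an active step is at most $5\lambda_t$. Each identity step adds at most $\lambda_t$ to this bound, and at most $4k$ identity steps occur in a row. Uniform exploration gives $\Pr^b(z_t=z,a_t=a)\ge\lambda_t(z)/4$. The ratio is therefore at most $4(4k+5)=O(\sqrt H)$.

For the pairwise test, reject a model if, in some episode starting with *go*, its first state differs from the other model's second state. The exact model is never rejected, since $v_2=u_1$. The impostor is rejected in each episode with probability $\frac12\cdot2p_1(1-p_1)=7/64$. ∎

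### A.5 Proof of Proposition 1

Each average of (2) uses episodes drawn after its two models were fixed. Its terms lie in $[-H,H]$, and there are at most $N^2H$ averages. By Hoeffding's inequality, with probability at least $1-\delta$ all are within $\zeta/(2C)$ of their means. Assume this event.

The averages that test $m^*$ have mean zero, so $m^*$ is never refuted. Once $m^*$ has been present for $n$ episodes, the selected model $m$ is either $m^*$ or an older model that has passed its tests against $m^*$. In the latter case, those tests have means at most $\zeta/C$.

Use the notation of A.2. We show by backward induction that
$$
\mathbb E\big[\max_a|\Delta_t(h_t,a)|\,\big|\,h_{t-1},a_{t-1}\big]\le(H-t+1)\zeta .
$$
Put $c=(H-t)\zeta$. We have $\mathbb E[|U_{t+1}|\mid h_t,a_t]\le c$, trivially for $t=H$ and by the induction hypothesis otherwise. Since $-e^m_t=\Delta_t-U_{t+1}-e^{m^*}_t$, the mean of (2) is at least $\mathbb E^b(|\Delta_t|-c)^+$. This quantity is therefore at most $\zeta/C$. Applying (5) to $f=(|\Delta_t|-c)^+$ completes the induction step.

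By (6), $\mathrm{gap}(m)\le2H^2\zeta=\varepsilon$. ∎
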